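# A Dilation Proof of Nygren's Geometric Ergodicity Theorems for Two-Block Gibbs Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Nygren showed that the two-block Gibbs sampler is geometrically ergodic for two classes of Bayesian models with log-concave likelihood functions. We derive both results from one inequality, obtained by rescaling the variable of integration in a normalizing constant.

In the first class, the prior is a nondegenerate multivariate normal and the likelihood depends on one block only. We obtain explicit drift and minorization constants, with the same drift coefficient as the sampler for the prior. Drift is measured in the norm given by a conditional precision matrix. An example shows that it can fail in the Euclidean norm used in the original statement.

The second class consists of normal random effects models with a proper inverse-Wishart prior on the covariance matrix. We assume that the log-likelihood plus the log-prior of the fixed effects is finite and concave, with bounded superlevel sets. We then prove the stronger conclusion that the sampler is uniformly ergodic. Strict concavity, differentiability and a finite prior mean for the covariance matrix are not needed.

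## 1 Introduction

Geometric ergodicity of a Gibbs sampler is commonly established through drift and minorization conditions, as in Rosenthal (1995). Hobert and Geyer (1998) and Jones and Hobert (2004) did this for random effects models with normal data. With a general log-concave likelihood, one of the conditional densities has no closed form, and the difficulty lies in bounding its moments. Nygren (n.d.) treats two classes of such models. His argument uses a variance inequality, Brouwer's fixed point theorem, a compactness analysis of limits of rescaled posterior densities, and an eigenvalue inequality for non-Hermitian matrices.

Several other results are close to his. For the first class, the proximal sampler analysis of Chen, Chewi, Salim and Wibisono (2022) covers an isotropic case. The entropy contraction results of Ascolani, Lavenant and Zanella (2024) and Ascolani and Zanella (2025) bound the mixing of related samplers by that of the sampler for the prior. These works give much sharper rates than ours, using functional inequalities or transport arguments. Uniform ergodicity has been proved for linear hierarchical models under tail conditions by Papaspiliopoulos and Roberts (2008), and for a Pólya-Gamma sampler for logistic mixed models with truncated priors by Wang and Roy (2017). Brown and Khare (2026) study in general how a uniform moment bound and a local minorization yield uniform ergodicity, a principle that also underlies section 4.

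In this paper, we bound the moments in both of Nygren's classes by comparing the conditional density at $z$ with its value at $tz$, for $0<t<1$. In the first class the likelihood can be dropped from this comparison, and in the second the normal density of the random effects can be dropped. Jensen's inequality then turns each moment bound into a minorization. The rescaling itself is a standard device. It gives, for instance, the known bound $E[W]\le \min W+d$ for a log-concave density $e^{-W}$ on $\mathbf R^d$ (see Bobkov and Madiman 2011; Fradelizi, Madiman and Wang 2016). Our contribution is the observation that it replaces all four of the tools listed above.

Section 2 recalls two standard convergence criteria. Sections 3 and 4 contain the complete proofs for the two classes, ending in Theorems 3.3 and 4.3. Section 5 gives two examples and section 6 concludes. The appendices, which the main proofs do not use, recover the particular forms of Nygren's drift and minorization conditions. We mark his numbered results with the letter N, as in Theorem N4.1.

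## 2 Markov Chain Background

Let $Q$ be a Markov kernel with invariant probability measure $\pi$, and let $\|\cdot\|_{TV}$ denote total variation distance. The chain is *geometrically ergodic* if
$$\|Q^n(x,\cdot)-\pi\|_{TV}\le C(x)\,\tau^n$$
for all $x$ and $n\ge1$, with $C(x)<\infty$ and $\tau<1$. It is *uniformly ergodic* if $C$ can be taken constant. Convergence from every starting point implies irreducibility, aperiodicity and positive Harris recurrence, so these need no separate check.

**Theorem 2.1** (Rosenthal 1995, Theorem 12). *Suppose that a measurable function $V\ge0$ satisfies $QV\le\lambda V+b$, where $0\le\lambda<1$ and $b<\infty$. Suppose also that, for some $r>2b/(1-\lambda)$, some $\epsilon>0$ and some probability measure $S$, we have $Q(x,\cdot)\ge\epsilon S$ whenever $V(x)\le r$. Then*
$$\|Q^n(x,\cdot)-\pi\|_{TV}\le C\,(1+V(x))\,\tau^n,$$
*where $C<\infty$ and $0<\tau<1$ depend only on $\lambda,b,r,\epsilon$.*

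**Theorem 2.2** (Doeblin; see Roberts and Rosenthal 2004, Theorem 8). *If $S$ is a probability measure and $Q(x,\cdot)\ge\epsilon S$ for every $x$, then $\|Q^n(x,\cdot)-\pi\|_{TV}\le(1-\epsilon)^n$.*

**Remark 2.1.** Suppose that a two-block Gibbs sampler updates $\xi$ and then $\eta$. Each block is itself a Markov chain, with the corresponding marginal of $\pi$ as invariant law. The pair $(\xi_n,\eta_n)$ is produced from $\xi_n$, and also from $\eta_{n-1}$, by a fixed kernel that carries the marginal to $\pi$. Applying a kernel cannot increase total variation distance. Hence the distance of $(\xi_n,\eta_n)$ from stationarity is at most that of $\xi_n$, and at most that of $\eta_{n-1}$.

Below, a prime denotes the next iterate, $\|\cdot\|$ is the Euclidean norm, and $\preceq$ is the positive semidefinite order. Conditioning on the data $y$ is left implicit in expectations.

## 3 Multivariate Normal Models with Log-Concave Data

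The first model is
$$\mu\sim N_k(\nu,P_0^{-1}),\qquad \beta\mid\mu\sim N_d(X\mu,P^{-1}),$$
with $P_0$ and $P$ positive definite. The likelihood $f(y\mid\beta)$ is log-concave in $\beta$ and positive on a set of positive Lebesgue measure. The sampler updates $\beta$ and then $\mu$. Up to translation, a constant $f$ gives an arbitrary nondegenerate joint normal target, so Nygren's purely normal model is included.

Define
$$H=P_0+X^TPX,\qquad B=P^{1/2}XH^{-1/2},\qquad \rho=\lambda_{\max}(B^TB).$$
Since $B^TB=I-H^{-1/2}P_0H^{-1/2}$, we have $\rho<1$.

We place the origin at the posterior mode. The convex function $-\log f$ has an affine minorant, and it equals its lower semicontinuous hull outside a null set (Rockafellar 1970, Corollary 12.1.2 and Theorem 7.4). Replace it by this hull. The negative log-posterior is then lower semicontinuous and grows at least quadratically, so the posterior is proper and has a mode $(\hat\beta,\hat\mu)$.

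In the coordinates $z=P^{1/2}(\beta-\hat\beta)$ and $u=H^{1/2}(\mu-\hat\mu)$, the negative log-posterior minus its minimum is
$$U(z,u)=\phi(z)+\tfrac12\|z\|^2-z^TBu+\tfrac12\|u\|^2+\ell^Tu\ \ge 0.$$
Here $\phi$ is convex, includes the terms linear in $z$, and satisfies $\phi(0)=0$. Taking $z=0$ shows that $\ell=0$. Also $0\le U(tz,0)\le t\phi(z)+\tfrac12t^2\|z\|^2$ for $0<t<1$, and letting $t\downarrow0$ shows that $\phi\ge0$. One iteration of the sampler is therefore
$$\pi(z\mid u)\propto\exp\{-\phi(z)-\tfrac12\|z\|^2+z^TBu\},\qquad u'\mid z\sim N_k(B^Tz,I),\tag{1}$$
where $\phi(tz)\le t\phi(z)\le\phi(z)$ for $0<t<1$.

### 3.1 Geometric Drift

Both classes of models will be handled with the following inequality.

**Lemma 3.1 (Dilation).** *Let $Z$ have a probability density on $\mathbf R^d$ proportional to $e^{-W}$, where $W$ may take the value $+\infty$. Then for $0<t<1$,*
$$E\,e^{W(Z)-W(tZ)}\le t^{-d}.$$

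*Proof.* The left side is at most $\int e^{-W(tz)}dz\big/\int e^{-W(z)}dz=t^{-d}$. □

Its first consequence is a variant of a familiar bound on the second moment about the mode (compare Durmus and Moulines 2019, Proposition 1).

**Lemma 3.2.** *Under (1), $E[\|z\|^2\mid u]\le 2d+\|Bu\|^2$.*

*Proof.* Put $a=Bu$ and $W(z)=\phi(z)+\tfrac12\|z\|^2-z^Ta$. Wherever $W(z)$ is finite, the inequalities $\phi(tz)\le\phi(z)$ and $2z^Ta\le\|z\|^2+\|a\|^2$ give
$$W(z)-W(tz)\ \ge\ \frac{1-t}{2}\Big((1+t)\|z\|^2-2z^Ta\Big)\ \ge\ \frac{1-t}{2}\Big(t\|z\|^2-\|a\|^2\Big).$$
By Lemma 3.1 and Jensen's inequality,
$$t\,E[\|z\|^2\mid u]-\|a\|^2\le 2d\,\frac{\log(1/t)}{1-t}.$$
Let $t\uparrow1$. □

Set $V(\mu)=(\mu-\hat\mu)^TH(\mu-\hat\mu)=\|u\|^2$. Since $B$ and $B^T$ have operator norm $\sqrt\rho$, Lemma 3.2 gives
$$E[\|B^Tz\|^2\mid u]\le2\rho d+\rho^2V(\mu).\tag{2}$$

**Theorem 3.1 (Geometric Drift).** *For every $\mu$,*
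$$E[V(\mu')\mid\mu]\le\rho^2V(\mu)+k+2\rho d.$$

*Proof.* By (1), the left side equals $k+E[\|B^Tz\|^2\mid u]$. Apply (2). □

**Remark 3.1.** For constant $f$ we have $E[u'\mid u]=B^TBu$, so $\rho^2$ is exactly the drift coefficient of the sampler for the prior. This recovers Nygren's conclusion that log-concave data do not slow the drift.

### 3.2 Minorization

**Theorem 3.2 (Minorization).** *Let $q$ be the transition density of the $u$-chain and let $S$ be the $N_k(0,\tfrac12I)$ density. If $\|u\|^2\le r$, then*
$$q(u,\cdot)\ge2^{-k/2}e^{-2\rho d-\rho^2r}\,S(\cdot).$$

*Proof.* By Jensen's inequality and the bound $\tfrac12\|u'-B^Tz\|^2\le\|u'\|^2+\|B^Tz\|^2$,
$$q(u,u')=(2\pi)^{-k/2}E\big[e^{-\|u'-B^Tz\|^2/2}\mid u\big]\ge(2\pi)^{-k/2}\exp\big\{-\|u'\|^2-E[\|B^Tz\|^2\mid u]\big\}.$$
Apply (2). □

**Theorem 3.3 (Geometric Ergodicity).** *Let $Q$ be the two-block Gibbs kernel for the model of this section. There are $C<\infty$ and $\tau<1$, depending only on $k$, $d$ and $\rho$, such that for every starting point and every $n\ge1$,*
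$$\|Q^n((\beta,\mu),\cdot)-\pi(\cdot\mid y)\|_{TV}\le C\,(1+V(\mu))\,\tau^n.$$

*Proof.* Theorems 3.1 and 3.2, with $r=1+2(k+2\rho d)/(1-\rho^2)$, verify the hypotheses of Theorem 2.1 for the $u$-chain. Remark 2.1 transfers the bound to the full chain. □

## 4 Hierarchical Random Effects Models with Log-Concave Data

The second model has a likelihood $\pi(y\mid\beta,\mu)$ and the prior
$$\mu\sim N_k(0,\Sigma_\mu),\qquad \beta_1,\dots,\beta_m\mid\Sigma\overset{iid}{\sim}N_p(0,\Sigma),\qquad \Sigma\sim IW(\Psi,m_0).$$
Here $\mu$ is independent of $(\beta,\Sigma)$, the matrices $\Sigma_\mu$ and $\Psi$ are positive definite, and $m_0>p-1$. Write $\theta=(\beta,\mu)\in\mathbf R^D$, where $D=mp+k$. The sampler updates $\Sigma$ and then $\theta$. Define
$$g(\theta)=\log\pi(y\mid\beta,\mu)-\tfrac12\mu^T\Sigma_\mu^{-1}\mu .$$
We assume throughout this section that

**(G)** $g$ is real-valued and concave, and every set $\{g\ge t\}$ is bounded.

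Nygren assumes in addition that $g$ is strictly concave and twice continuously differentiable, and that $m_0>p+1$.

By (G), there is an $R>0$ such that $g\le g(0)-1$ on the sphere $\|\theta\|=R$. Concavity along rays gives $g(\theta)\le g(0)-\|\theta\|/R$ outside this sphere. Inside it, $g$ is bounded by continuity. Hence for some $c<\infty$,
$$g(\theta)\le g(0)+c-\|\theta\|/R\qquad\text{for all }\theta.\tag{3}$$

Let $s=m+m_0$ and $G=\sum_i\beta_i\beta_i^T$. Denote the $IW(\Lambda,s)$ density by
$$w(\Sigma;\Lambda)=c_s(\det\Lambda)^{s/2}(\det\Sigma)^{-(s+p+1)/2}\exp\{-\tfrac12\operatorname{tr}(\Lambda\Sigma^{-1})\}.$$
The two conditional densities are
$$\pi(\Sigma\mid\theta)=w(\Sigma;\Psi+G),\qquad \pi(\theta\mid\Sigma)\propto\exp\Big\{g(\theta)-\tfrac12\sum_i\beta_i^T\Sigma^{-1}\beta_i\Big\}.$$
The marginal posterior of $\theta$ is proportional to $e^{g(\theta)}\det(\Psi+G)^{-s/2}$, which is integrable by (3). The posterior is therefore proper.

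### 4.1 Geometric Drift

**Theorem 4.1 (Uniform Drift).** *Let $K=2^{D+2}R^2e^{c/2}$. For every positive definite $\Sigma$,*
$$E[\|\theta\|^2\mid\Sigma]\le K.$$

*Proof.* Put $W(\theta)=-g(\theta)+\tfrac12\sum_i\beta_i^T\Sigma^{-1}\beta_i$. Halving $\theta$ cannot increase the quadratic term, whatever $\Sigma$ is. By concavity of $g$ and (3),
$$W(\theta)-W(\theta/2)\ \ge\ g(\theta/2)-g(\theta)\ \ge\ \frac{g(0)-g(\theta)}2\ \ge\ \frac{\|\theta\|}{2R}-\frac c2 .$$
Lemma 3.1 with $t=1/2$ gives $E[e^{\|\theta\|/(2R)}\mid\Sigma]\le2^De^{c/2}$. Now use $x^2\le e^x$ for $x\ge0$. □

**Remark 4.1.** For Nygren's drift function $V(\beta)=m^{-1}\sum_i\|\beta_i\|^2$, averaging over $\Sigma$ gives $E[V(\beta')\mid\beta]\le K/m$. Thus the drift condition holds with coefficient zero. This implies Theorem N4.1 and, by Jensen's inequality, Lemma N4.1, both with $b=K/m$.

### 4.2 Minorization

**Theorem 4.2 (Minorization).** *Let $q$ be the transition density of the $\Sigma$-chain. For all $\Sigma$ and $\Sigma'$,*
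$$q(\Sigma,\Sigma')\ge\epsilon\,w(\Sigma';\Psi+KI),\qquad \epsilon=\left(\frac{\det\Psi}{\det(\Psi+KI)}\right)^{s/2}.$$

*Proof.* Since $G\preceq\|\theta\|^2I$, Theorem 4.1 gives $E[G\mid\Sigma]\preceq KI$. Using $\det(\Psi+G)\ge\det\Psi$ and then Jensen's inequality,
$$
\begin{aligned}
q(\Sigma,\Sigma')&=E[\,w(\Sigma';\Psi+G)\mid\Sigma\,]\\
&\ge c_s(\det\Psi)^{s/2}(\det\Sigma')^{-(s+p+1)/2}\exp\big\{-\tfrac12\operatorname{tr}\big((\Psi+E[G\mid\Sigma])\,(\Sigma')^{-1}\big)\big\}\\
&\ge\epsilon\,w(\Sigma';\Psi+KI).\qquad\square
\end{aligned}
$$

**Theorem 4.3 (Uniform Ergodicity).** *Let $Q$ be the two-block Gibbs kernel for the model of this section, with $m_0>p-1$ and $g$ satisfying (G). For every starting point and every $n\ge1$,*
$$\|Q^n((\Sigma,\theta),\cdot)-\pi(\cdot\mid y)\|_{TV}\le(1-\epsilon)^{n-1}.$$

*Proof.* By Theorems 4.2 and 2.2, whatever the law of $\Sigma_1$, the law of $\Sigma_n$ is within $(1-\epsilon)^{n-1}$ of stationarity. Apply Remark 2.1. □

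## 5 Examples

### 5.1 Example 1: The Choice of Norm in Section 3

Theorem N3.4 states a drift condition with coefficient below one for the squared Euclidean distance to a fixed point $\mu^*$ of the conditional mean. This does not hold in arbitrary coordinates. Take $k=2$, $d=1$, $X=(1,0)$, $P=1$, $\nu=0$, constant $f$, and
$$P_0=\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad\text{so that}\qquad H=\begin{pmatrix}6&2\\2&1\end{pmatrix}.$$
Then $E[\mu'\mid\mu]=H^{-1}X^TX\mu=\mu_1(\tfrac12,-1)^T$, and $\mu^*=0$. Along the first coordinate axis,
$$E[\|\mu'\|^2\mid\mu]\ge\tfrac54\|\mu\|^2.$$
In the norm defined by $H$, Theorem 3.1 applies with $\rho=1/2$. Only the choice of drift function needs correcting, and geometric ergodicity is unaffected.

### 5.2 Example 2: Binomial Data

In the model of section 4 with $p=1$, let the $y_i$ be independent binomial counts with $n_i$ trials and log-odds $\eta_i=x_i^T\mu+\beta_i$. Nygren simulates from a model of this type. If $0<y_i<n_i$ for every $i$, then $y_i\eta_i-n_i\log(1+e^{\eta_i})\le-|\eta_i|$. Hence the concave function $g$ is bounded above by a constant minus
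$$\sum_i|\eta_i|+\tfrac12\mu^T\Sigma_\mu^{-1}\mu.$$
So (G) holds, and the sampler is uniformly ergodic for every proper inverse-gamma prior on the variance.

## 6 Concluding Discussion

In each model, the conditional density without a closed form has a factor that cannot decrease as the argument moves toward the origin. Lemma 3.1 lets us discard that factor. In section 3 this removes the likelihood from the drift and minorization constants. In section 4 it removes $\Sigma$ from the moment bound, which is why the convergence is uniform.

The constants deteriorate quickly with dimension and are not intended as practical burn-in bounds. Like Nygren, we require in section 4 that the data identify the random effects, and we make no claim when (G) fails.

## Appendix A: Nygren's Constants for the First Class

We use Prékopa's (1973) theorem that a marginal of a log-concave function is log-concave. It shows that
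$$\psi(a)=\log\int\exp\{-\phi(z)-\tfrac12\|z-a\|^2\}\,dz$$
is concave. Let $M(a)$ and $\Gamma(a)$ be the mean and covariance of the normalized integrand. Differentiating under the integral gives $\nabla\psi(a)=M(a)-a$ and $\nabla M(a)=\Gamma(a)$, so $0\preceq\Gamma(a)\preceq I$. This is the well-known short derivation of the variance inequality in Theorem N3.1, which is a case of an inequality of Brascamp and Lieb (1976).

It follows that $u\mapsto E[u'\mid u]=B^TM(Bu)$ is $\rho$-Lipschitz and so has a unique fixed point $u^*$. Moreover,
$$\operatorname{Cov}(u'\mid u)=I+B^T\Gamma(Bu)B\preceq I+B^TB\preceq(I-B^TB)^{-1},$$
and the last matrix is the prior covariance of $u$. Therefore
$$E[\|u'-u^*\|^2\mid u]\le\operatorname{tr}\big[(I-B^TB)^{-1}\big]+\rho^2\|u-u^*\|^2 .$$
This is Theorem N3.4, with its stated constants, in the coordinates $u$. In those coordinates Nygren's matrix $T^*$ is $(B^TB)^2$.

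For minorization, put $\kappa^2=2\rho d+\rho^2r$. When $\|u\|^2\le r$, Jensen's inequality and (2) give
$$q(u,u')\ge(2\pi)^{-k/2}\exp\{-\tfrac12(\|u'\|+\kappa)^2\}.$$
The right side dominates a positive multiple of any normal density whose precision exceeds $I$ by a positive definite matrix. This is Theorem N3.5.

## Appendix B: Nygren's Minorization for the Second Class

The calculation here is Nygren's, apart from a shorter proof of the determinant inequality. Let $M_0$ be any upper bound, uniform in $\Sigma$, for the integrated likelihood $\pi(y\mid\Sigma)$. A finite one exists because (3) bounds $e^{g}$ by an integrable function of $\mu$ alone. With $G'=\sum_i\beta_i'(\beta_i')^T$, define
$$h(\beta'\mid\beta)=\int\prod_i N_p(\beta'_i;0,\Sigma)\,w(\Sigma;\Psi+G)\,d\Sigma\ \propto\ \frac{\det(\Psi+G)^{s/2}}{\det(\Psi+G+G')^{(s+m)/2}}.$$
The constant of proportionality depends on neither $\beta$ nor $\beta'$.

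The ratio $\det(A+G)/\det A=\det(I+G^{1/2}A^{-1}G^{1/2})$ is nonincreasing in the positive definite matrix $A$. Comparing $A=\Psi+G'$ with $A=\Psi$ gives
$$h(\beta'\mid\beta)\ge\left(\frac{\det\Psi}{\det(\Psi+G)}\right)^{m/2}h(\beta'\mid0).$$
The transition density of the $\theta$-chain is at least $M_0^{-1}\pi(y\mid\theta')\,\pi(\mu')\,h(\beta'\mid\beta)$, where $\pi(\mu')$ is the prior density. It is therefore at least
$$M_0^{-1}\left(\frac{\det\Psi}{\det(\Psi+G)}\right)^{m/2}\pi(y\mid\theta')\,\pi(\mu')\,h(\beta'\mid0).$$
Normalizing the product of the last three factors, and taking the infimum over $\{V(\beta)\le r\}$, gives the minorization of Theorem N4.2.
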